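# Schrödinger's estimation paradigm with spatio-temporal couplings: first arrivals determine a smooth time-varying drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many evolutions agree with a given initial distribution and a given distribution of first arrivals, and Schrödinger's bridge with stopping times selects the most likely one. We ask when first arrivals reveal the evolution that actually took place. We consider a diffusion with known, constant, isotropic noise and an unknown smooth drift that depends on time and position. It is absorbed at the boundary of a smooth, bounded, connected domain in any dimension. We prove that the joint law of starting point, arrival time and arrival site, recorded on the whole boundary over a finite window, determines the drift throughout the domain and the window. The initial distribution need only have a nonzero absolutely continuous part. More generally, the arrival kernels of two such drifts differ by a Sinkhorn-type diagonal scaling if and only if one drift is a Doob transform of the other. The proof uses no input at the boundary and no analyticity in time. On an interval, an explicit example shows that arrivals at one end do not suffice.

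## I. Introduction

In 1931, E. Schrödinger proposed a rule for explaining observations that conflict with a prior law on paths: among the laws that fit the data, take the one closest to the prior in relative entropy [1]. For marginals at two fixed times, the answer is a diagonal scaling of the prior kernel. The same rule gives the minimum-energy feedback that steers a diffusion between two distributions, and it now underlies much of uncertainty control [2], [3].

Eldesoukey and Georgiou [4] carried this rule over to tasks that end at random times. For walks on a graph, they prescribed the initial distribution and the distributions of first-arrival times at absorbing vertices. They showed that the most likely law is Markov, and they built it by scaling the matrix of first-arrival probabilities. Killed diffusions were treated in [5], and conditioning on first-passage laws in [6], [7].

The motivating problem in [4] is to locate foul play in a game from records of wins and ruins. A most likely explanation, however, need not be the true one. This raises a basic question: *do first arrivals contain enough information to identify a time-varying Markov policy?*

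Identification from exit data has been studied for time-invariant diffusions on the line [8], [9]; see also [10] for transition probabilities observed outside a region. Time invariance is essential there, since it reduces the question to one about a single operator. Time-varying coefficients can be recovered from the parabolic Dirichlet-to-Neumann map [11]–[14]. That experiment requires injecting mass at the boundary throughout the window, which an observer of absorbed walkers cannot do.

The closest results we know that vary the initial state are two recent ones. Alberola, Aroua and Caro [15] recover a super-exponentially decaying potential on $\mathbb R^d$, $d\ge2$, from the entire final state. Klibanov [16] recovers one space-time coefficient from lateral Cauchy data for a family of initial states. He assumes a nonvanishing condition, and that an associated Fourier-type expansion has finitely many terms.

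In the present work, walkers are released once and are not seen again until they are absorbed. The domain is smooth, bounded and connected, the noise is known, constant and isotropic, and the whole boundary is observed. We show that the *coupling* of departures and first arrivals then determines an arbitrary smooth drift $b(t,x)$ (Theorem 5.2). The departures may be confined to any set of positive volume. The domain need not be convex, and the drift need not be a gradient.

This follows from a converse to Schrödinger's construction (Theorem 5.1): within this class, only Doob transforms act on the arrival kernel by diagonal scaling.

The main difficulty is that diffusion erases the fine structure of the initial state, while the drift at a later instant is unrelated to its earlier values. We show that suitable signed combinations of departures still produce a high-frequency wave at any chosen instant. Its boundary flux gives the integrals of the drift along chords, which settles dimensions $d\ge2$. An interval has only one chord, so $d=1$ needs a further argument.

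Section II describes the question for De Moivre's gambler. Section III fixes notation, and Section IV discusses couplings and states the problem. Section V contains the proof. Section VI draws consequences for control and estimation, Section VII gives examples, and Section VIII concludes.

## II. De Moivre's Gambler and the Ledger

Consider a continuous version of the game in [4]. A player's wealth diffuses in the interval $(0,\pi)$, and the player leaves on reaching $0$ (ruin) or $\pi$ (win). In a fair game, wealth is a martingale. A dishonest house adds a bias $b(t,x)$ that depends on the time and on the player's current wealth.

An auditor cannot watch the tables, but has a ledger with three entries per player: initial wealth, time of departure, and outcome. The method of [4] uses the histogram of initial wealth and the histograms of win and ruin times. The ledger also records which departure belongs to which initial wealth.

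We ask whether a sufficiently long ledger reveals $b$. Both the unknown and the data are functions of two variables, so there is little redundancy. We return to this game in Section VII.

## III. Notation and Rudiments on Absorbed Diffusions

Throughout, $\Omega\subset\mathbb R^d$, $d\geq1$, is bounded, open and connected, with $C^\infty$ boundary and outer normal $\mathbf n$. The horizon $t_f$ is finite, and $\Sigma:=(0,t_f)\times\partial\Omega$. A *drift* is a field $b\in C^\infty([0,t_f]\times\overline\Omega;\mathbb R^d)$. The process
$$dX_t=b(t,X_t)\,dt+\sqrt2\,dW_t$$
is stopped at $T\wedge t_f$, where $T:=\inf\{t: X_t\in\partial\Omega\}$. Any other constant noise intensity reduces to this one by rescaling time.

Let $p_b(x;t,y)$ be the density at time $t$ of the unabsorbed walkers that started at $x$ at time $0$. It is the Dirichlet Green function of
$$L_b\rho:=\partial_t\rho-\Delta\rho+\nabla\cdot(b\rho).$$
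We use standard parabolic existence and regularity theory freely [17]. In particular, $p_b$ is smooth up to the boundary for $t>0$. The density of $(T,X_T)$ on $\Sigma$ is the *arrival kernel*
$$K_b(x;t,y):=-\partial_{\mathbf n}p_b(x;t,y),$$
which is positive by Hopf's lemma.

For an initial distribution $\mu$ on $\Omega$, the *coupling* and the *arrival marginal* are
$$\pi_{b,\mu}:=\mu(dx)\,K_b(x;t,y)\,dt\,dS(y),\qquad \nu_{b,\mu}:=\int K_b(x;\cdot)\,\mu(dx).$$
Here $dS$ is surface measure, or counting measure when $d=1$.

We need two published facts about solutions of $\partial_sz+\Delta z+b\cdot\nabla z=0$ with $b$ smooth and bounded.

- **(F1) Backward uniqueness** [18]. Let $z\in C([0,t];L^2(\Omega))$ be a solution with zero Dirichlet data. If $z(0,\cdot)=0$, then $z\equiv0$.
- **(F2) Space-like strong unique continuation** [19], [20]. Let $z$ be a smooth solution in $(-\delta,\delta)\times\Omega$. If $z(0,\cdot)$ vanishes to infinite order at a point of $\Omega$, then $z(0,\cdot)=0$ in $\Omega$.

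For an interval $I=(-\varepsilon,\varepsilon)$, we write $I/2=(-\varepsilon/2,\varepsilon/2)$, and $\|\cdot\|_I$ is the norm of $L^2(I\times\Omega)$.

## IV. On the Structure of Couplings

### A. Diagonal Scalings

We will work with general operators
$$L=\partial_t-\Delta+A\cdot\nabla+q,\tag{1}$$
whose coefficients are real and smooth on $(0,t_f)\times\overline\Omega$. The operator $L_b$ has $A=b$ and $q=\nabla\cdot b$. For a smooth real function $\psi$, the operator $e^\psi Le^{-\psi}$ has the same form, with coefficients
$$A+2\nabla\psi\qquad\text{and}\qquad q-\partial_t\psi+\Delta\psi-|\nabla\psi|^2-A\cdot\nabla\psi.\tag{2}$$
Put $h=e^\psi$. Comparing coefficients shows that $L_{b_2}=hL_{b_1}h^{-1}$ if and only if
$$b_2=b_1+2\nabla\log h,\qquad \partial_th+\Delta h+b_1\cdot\nabla h=0.\tag{3}$$

We call $b_2$ a *Doob transform* of $b_1$ if (3) holds with $h$ smooth and positive on $[0,t_f]\times\overline\Omega$. In that case, uniqueness for the forward equation gives $p_{b_2}(x;t,y)=p_{b_1}(x;t,y)h(t,y)/h(0,x)$. Therefore
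$$K_{b_2}(x;t,y)=\frac1{h(0,x)}\,K_{b_1}(x;t,y)\,h(t,y).\tag{4}$$
This is the continuous form of the scaling $\mathbf D_0\mathcal B\mathbf\Lambda$ in [4]. Our concern is the converse.

**Problem 4.1.** Given a drift $b_1$ and a set $E\subset\Omega$ of positive Lebesgue measure, find all drifts $b_2$ such that $K_{b_2}(x;t,y)=D(x)K_{b_1}(x;t,y)\Lambda(t,y)$ on $E\times\Sigma$ for some positive $D$ and $\Lambda$. In particular, decide whether $D=\Lambda=1$ forces $b_2=b_1$. □

### B. Departures from a Small Set

The first step shows that the size of $E$ plays no further role.

**Proposition 4.1.** If $E\subset\Omega$ has positive measure and $t\in(0,t_f)$, then the functions $p_b(x;t,\cdot)$, $x\in E$, span a dense subspace of $L^2(\Omega)$. □

*Proof.* Let $g$ be orthogonal to these functions. Extend $b$ smoothly to negative times, and solve the backward Dirichlet problem with $z(t,\cdot)=g$. Then $z(0,x)=\int p_b(x;t,y)g(y)\,dy=0$ on $E$.

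At a density point of $E$, the smooth function $z(0,\cdot)$ vanishes to infinite order. Otherwise its leading Taylor term would keep it nonzero on a small cone. Now (F2) gives $z(0,\cdot)=0$, and (F1) gives $g=0$. ∎

## V. From First Arrivals to the Drift

### A. Problem Formulation

A *flow* of an operator (1) is a real function $u\in C^\infty((0,t_f)\times\overline\Omega)$ with $Lu=0$ and $u|_\Sigma=0$. We call a pair $(L_1,L_2)$ *matched* if there is a linear space $\mathcal U$ of flows of $L_1$ with two properties:

1. For every $t\in(0,t_f)$, the set $\{u(t,\cdot):u\in\mathcal U\}$ is dense in $L^2(\Omega)$.
2. For each $u\in\mathcal U$, some flow $\tilde u$ of $L_2$ has $\partial_{\mathbf n}\tilde u=\partial_{\mathbf n}u$ on $\Sigma$.

No relation between the initial states of $u$ and $\tilde u$ is required. If $(L_1,L_2)$ is matched and $\psi_1=\psi_2$ on $\Sigma$, then $(e^{\psi_1}L_1e^{-\psi_1},\,e^{\psi_2}L_2e^{-\psi_2})$ is matched too.

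**Problem 5.1.** Determine all matched pairs. □

For a matched pair, set $B:=A_2-A_1$ and $r:=q_2-q_1$. The difference $w=\tilde u-u$ satisfies
$$L_2w=-(B\cdot\nabla u+ru),\qquad w=\partial_{\mathbf n}w=0\ \text{ on }\Sigma.\tag{5}$$
The same holds for complex combinations of flows, whose space we denote by $\mathcal U_{\mathbb C}$.

The estimates that follow are local in time. In Sections V-B to V-D, we fix an arbitrary instant of $(0,t_f)$ and translate it to $t=0$. All time windows are compactly contained in the translated horizon.

### B. Probing the Interior I: Two Weighted Estimates

A wave of spatial frequency $k$ decays like $e^{-k^2t}$. To compensate for this decay and localize near $t=0$, we use the weight $e^\gamma$, where
$$\gamma(t):=k^2\left(t-\tfrac12\beta t^2\right),\qquad k\ge1,\quad\beta\ge0.$$
Note that $\gamma''=-\beta k^2$, and that $k^2/2\le\gamma'\le3k^2/2$ whenever $\beta|t|\le1/2$.

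The first estimate says that approximate solutions are close to members of $\mathcal U_{\mathbb C}$. It follows the usual route of duality from a weighted inequality.

**Proposition 5.1.** There is $\beta_0$ such that the following holds for $\beta\ge\beta_0$, $k\ge1$, $\varepsilon=1/(2\beta)$ and $I=(-\varepsilon,\varepsilon)$. If $f\in C^\infty(\overline I\times\overline\Omega;\mathbb C)$ vanishes on $I\times\partial\Omega$, then
$$\inf_{u\in\mathcal U_{\mathbb C}}\|e^\gamma(f-u)\|_I\le\frac{2}{k\sqrt\beta}\,\|e^\gamma L_1f\|_I.\qquad\square$$

*Proof.* Let $g\in L^2(I\times\Omega)$ be orthogonal to $e^\gamma\mathcal U_{\mathbb C}$. Solve $L_1^*\zeta=e^\gamma g$ with zero Dirichlet data and $\zeta(\varepsilon)=0$. The solution lies in $H^1(I;L^2)\cap L^2(I;H^2\cap H_0^1)$. Green's formula gives $\langle u(-\varepsilon),\zeta(-\varepsilon)\rangle=0$ for every $u\in\mathcal U$. By density, $\zeta(-\varepsilon)=0$.

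Put $z=e^{-\gamma}\zeta$ and $S=-\Delta-\gamma'$. Then
$$-\partial_tz+Sz=g+A_1\cdot\nabla z-(q_1-\nabla\cdot A_1)z.\tag{6}$$
Let $N$ be the norm of the left side. Since $z(\pm\varepsilon)=0$, integration by parts gives
$$N^2=\|\partial_tz\|_I^2+\|Sz\|_I^2+\beta k^2\|z\|_I^2.$$
For $\beta\ge1$, it follows that
$$\|\nabla z\|_I^2\le\|Sz\|_I\|z\|_I+\tfrac32k^2\|z\|_I^2\le3\beta^{-1/2}N^2.$$
The terms containing $z$ on the right of (6) therefore have norm at most $N/2$ once $\beta\ge\beta_0$, with $\beta_0$ independent of $k$. Hence $N\le2\|g\|_I$ and $\|z\|_I\le2\|g\|_I/(k\sqrt\beta)$.

Finally,
$$|\langle e^\gamma f,g\rangle|=|\langle f,L_1^*\zeta\rangle|=|\langle e^\gamma L_1f,z\rangle|.$$
Taking the supremum over such $g$ of unit norm proves the claim. ∎

The second estimate controls $w$ in (5) without any information about its initial value. The weight is singular at the ends of the window, as in Fursikov and Imanuvilov [21]. What we need is uniformity in $k$.

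**Proposition 5.2.** Let $L$ be as in (1), $J=(-\delta,\delta)$, and $0\le\beta\le1/(2\delta)$. There is a constant $C$, independent of $k\ge1$, such that
$$k\,\|e^\gamma w\|_{J/2}\le C\,\|e^\gamma Lw\|_J$$
for all $w\in C^\infty(\overline J\times\overline\Omega)$ with $w=\partial_{\mathbf n}w=0$ on $J\times\partial\Omega$. □

*Proof.* We may take $w$ real. Choose the origin and $R$ so that $1\le|x|\le R-1$ on $\Omega$. Set
$$\alpha(t)=\frac{M}{\delta^2-t^2},\qquad\Phi=\gamma+\frac\alpha2\left(|x|^2-R^2\right),\qquad v=e^\Phi w.$$
The constant $M$ will be large and independent of $k$. We have $\alpha\ge M/\delta^2$, $|\alpha'|\le C\alpha^2/M$ and $|\alpha''|\le C\alpha^3/M^2$. The function $v$ vanishes to infinite order at $t=\pm\delta$.

Write $e^\Phi(\partial_t-\Delta)w=Sv+Nv$, where
$$S=-\Delta-\Gamma,\qquad N=\partial_t+2\alpha\,x\cdot\nabla+d\alpha,\qquad\Gamma=\alpha^2|x|^2+\frac{\alpha'}2(|x|^2-R^2)+\gamma'.$$
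Integration by parts produces no boundary terms, and gives
$$2\langle Sv,Nv\rangle=\iint4\alpha|\nabla v|^2+\Big[(4\alpha^3+4\alpha\alpha')|x|^2+\frac{\alpha''}2(|x|^2-R^2)-\beta k^2\Big]v^2.$$
For large $M$, the bracket is at least $3\alpha^3-\beta k^2$, and $\Gamma\ge k^2/2$. The second bound yields
$$2\iint\alpha|\nabla v|^2=2\langle Sv,\alpha v\rangle+2\iint\alpha\Gamma v^2\ge\iint(\alpha k^2-\alpha^2)v^2-\|Sv\|_J^2.$$
Take $M$ so large that $\alpha\ge\max(1,2\beta)$. Combining the last two displays,
$$\|Sv+Nv\|_J^2\ge\|Sv\|_J^2+2\langle Sv,Nv\rangle\ge\iint\alpha\left(2|\nabla v|^2+2\alpha^2v^2+\tfrac12k^2v^2\right).$$

The lower-order terms satisfy $|e^\Phi(A\cdot\nabla w+qw)|^2\le C(|\nabla v|^2+\alpha^2v^2)$, so they are absorbed for large $M$. Thus $k\|v\|_J\le C\|e^\Phi Lw\|_J$. To finish, note that $e^\Phi\le e^\gamma$ on $J$, and $e^\Phi\ge c\,e^\gamma$ on $J/2$ with $c>0$ independent of $k$. ∎

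### C. Probing the Interior II: Integrals along Chords

A *chord* is a connected component of the intersection of a line with $\Omega$. It is *transversal* if the line is not tangent to $\partial\Omega$ at either endpoint.

On the time scale $1/k$, a wave of frequency $k$ crosses a chord before the coefficients change. In the limit, its amplitude obeys a Cauchy–Riemann equation in time and arclength. Holomorphic amplitudes play a similar role in the magnetic Calderón problem [22].

**Proposition 5.3.** Let $(L_1,L_2)$ be matched. Then $B(0,\cdot)\cdot\omega$ has zero integral over every transversal chord with unit direction $\omega$. If $B\equiv0$, then $r(0,\cdot)$ also has zero integral over every transversal chord. □

*Proof.* *Step 1: a wave that survives in the limit.* Fix $\omega$ and a nonzero $a\in C_c^\infty(\Omega)$. Put $f_k=a(x)e^{ik\omega\cdot x-k^2t}$. The terms of order $k^2$ in $L_1f_k$ cancel, so
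$$\|e^\gamma L_1f_k\|_I\le C_a\,k\,\|e^\gamma f_k\|_I,$$
with $C_a$ independent of $k$ and of $\beta\ge\beta_0$. By Proposition 5.1, we can fix $\beta$ large and choose $u_k\in\mathcal U_{\mathbb C}$ with
$$\|e^\gamma(f_k-u_k)\|_I\le\tfrac12\|e^\gamma f_k\|_I.\tag{7}$$

Multiply $L_1u_k=0$ by $\chi(t)^2e^{2\gamma}\bar u_k$, with $\chi$ a cutoff in $I$, and integrate. This gives
$$\|e^\gamma\nabla u_k\|_{I/2}\le Ck\|e^\gamma u_k\|_I.\tag{8}$$
Let $w_k$ correspond to $u_k$ as in (5), and extend it by zero outside $\Omega$. Proposition 5.2 and (8) give
$$\|e^\gamma w_k\|_{I/4}\le C\|e^\gamma u_k\|_I,\qquad\text{and}\qquad k\|e^\gamma w_k\|_{I/4}\le C\|e^\gamma u_k\|_I\ \text{ if }B\equiv0.\tag{9}$$

Set $\tau=kt$, and define amplitudes by
$$u_k=e^{ik\omega\cdot x-k^2t}F_k(\tau,x),\qquad w_k=e^{ik\omega\cdot x-k^2t}G_k(\tau,x).$$
Then $e^\gamma|u_k|=e^{-\beta\tau^2/2}|F_k|$. By (7)–(9), the functions $F_k$, $k^{-1}\nabla F_k$ and $G_k$ are bounded in $L^2((-\tau_0,\tau_0)\times\Omega)$ for each $\tau_0$, as $k\to\infty$.

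Along a subsequence, $F_k\rightharpoonup F$ and $G_k\rightharpoonup G$. Also $k^{-1}\nabla F_k\rightharpoonup0$, because this sequence is bounded and tends to zero in distributions on $\mathbb R\times\Omega$. By (7) and lower semicontinuity,
$$\iint e^{-\beta\tau^2}|F-a|^2\le\tfrac14\iint e^{-\beta\tau^2}|a|^2.$$
Hence $F$ does not vanish almost everywhere on $\mathbb R\times\operatorname{supp}a$.

*Step 2: the limit equations.* For any amplitude $H$,
$$L\big(e^{ik\omega\cdot x-k^2t}H\big)=e^{ik\omega\cdot x-k^2t}\Big[k(\partial_\tau-2i\omega\cdot\nabla+iA\cdot\omega)+(-\Delta+A\cdot\nabla+q)\Big]H.$$
Extend the coefficients smoothly outside $\Omega$. Since $w_k$ has zero Cauchy data, (5) holds in distributions on all of $\mathbb R^d$, with the right side multiplied by $\mathbf 1_\Omega$.

Divide the equations for $u_k$ and $w_k$ by $k$ and pass to the limit. With $\mathcal D_j=\partial_\tau-2i\omega\cdot\nabla+iA_j(0,x)\cdot\omega$, we obtain
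$$\mathcal D_1F=0\ \text{ in }\mathbb R\times\Omega,\qquad\mathcal D_2G=-i\,(B(0,x)\cdot\omega)\,F\,\mathbf 1_\Omega\ \text{ in }\mathbb R\times\mathbb R^d.\tag{10}$$
If $B\equiv0$, then (9) lets us take $G$ to be a weak limit of $kG_k$ instead. The second equation becomes
$$\mathcal D_1G=-r(0,x)\,F\,\mathbf 1_\Omega.\tag{11}$$

*Step 3: restriction to a chord.* These equations differentiate only in $\tau$ and along $\omega$. By Fubini's theorem, they hold over almost every line parallel to $\omega$. By Sard's theorem, almost every such line is transversal to $\partial\Omega$. We can therefore choose a transversal chord that meets $\operatorname{supp}a$, over whose line the equations hold, and over which $F\not\equiv0$. Parametrize the line by arclength $\ell$, so that the chord is $0<\ell<\ell_0$.

The equations are invariant under translation in $\tau$. We mollify $F$ and $G$ in $\tau$, keeping $F\not\equiv0$. All $\tau$-derivatives are then locally square integrable, and by the equations so are their $\ell$-derivatives. Thus $F$ is continuous on the closed strip $0\le\ell\le\ell_0$, and $G$ is continuous on the plane. Since $G$ vanishes just outside the strip, $G=0$ on both edges.

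Let $m_j(\ell)=\exp\big(\frac12\int_0^\ell A_j\cdot\omega\big)$, with $A_j$ evaluated on the chord at time $0$. Then
$$\mathcal D_j(m_jH)=m_j(\partial_\tau-2i\partial_\ell)H.$$
So $H_1=F/m_1$ is a nonzero holomorphic function of $\ell+2i\tau$ in the strip. By Schwarz reflection, a holomorphic function that vanishes continuously on an edge is identically zero. In particular, $H_1\not\equiv0$ on the edge $\ell=\ell_0$.

In case (10), we have $\mathcal D_2(F+G)=0$ in the strip. The function $H_2=(F+G)/m_2$ is therefore holomorphic. It agrees with $H_1$ at $\ell=0$, hence everywhere. At $\ell=\ell_0$ this gives $m_1(\ell_0)=m_2(\ell_0)$, that is, $\int_0^{\ell_0}B\cdot\omega=0$.

In case (11), the function
$$\frac G{m_1}-\frac{H_1}{2i}\int_0^\ell r$$
is holomorphic and vanishes at $\ell=0$, hence everywhere. At $\ell=\ell_0$ this gives $\int_0^{\ell_0}r=0$.

Finally, take any transversal chord with direction $\omega$, and shrink $\operatorname{supp}a$ to one of its points. By transversality, the chords selected above converge to the given one. The claims follow by continuity. ∎

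**Proposition 5.4.** Let $(L_1,L_2)$ be matched. There is a real $\psi$, smooth up to $\partial\Omega$ and zero on $\Sigma$, such that $e^\psi L_1e^{-\psi}$ and $L_2$ have the same first-order coefficient. If $d\ge2$, then $e^\psi L_1e^{-\psi}=L_2$. □

*Proof.* Proposition 5.3 holds at every instant. If $d=1$, let $\psi$ be half the integral of $B$ from the left endpoint. It vanishes at both endpoints.

Let $d\ge2$, and fix an instant. For each $\omega$, the function $\mathbf 1_\Omega B\cdot\omega$ integrates to zero over almost every line parallel to $\omega$. Hence the Fourier transform of $\mathbf 1_\Omega B$ at a frequency $\xi$ is orthogonal to every $\omega\perp\xi$. The field $\mathbf 1_\Omega B$ is thus curl-free on $\mathbb R^d$. It equals $2\nabla\psi$ for a Lipschitz function $\psi$ that vanishes near infinity.

Along a transversal line, $\psi$ is constant between chords and has zero increment over each chord. It therefore vanishes wherever such a line meets $\partial\Omega$. These points are dense in $\partial\Omega$, so $\psi=0$ there. In $\overline\Omega$, the function $\psi$ is half the line integral of $B$ from the boundary, so it is smooth jointly in $t$ and $x$.

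By (2), the pair $(e^\psi L_1e^{-\psi},L_2)$ has $B\equiv0$, and it is still matched. For this pair, $\mathbf 1_\Omega r$ integrates to zero over almost every line in each direction. Its Fourier transform vanishes on every hyperplane through the origin, so $r=0$. ∎

### D. Probing the Interior III: The Interval

For $d=1$, the chord integral gives only the mean of $r$. We therefore use all frequencies at once. We assemble them into a kernel that converts flows of $L_1$ into flows of $L_2$, a time-dependent analogue of the Gelfand–Levitan kernel [23]. Observation at one end will make this kernel lower triangular, and observation at the other will make it upper triangular.

**Proposition 5.5.** If $d=1$, $(L_1,L_2)$ is matched and $B\equiv0$, then $L_1=L_2$. □

*Proof.* Rescale so that $\Omega=(0,\pi)$. By (2), conjugating both operators by the same function reduces them to
$$L_j=\partial_t-\partial_x^2+q_j,\qquad\int_0^\pi q_1(t,x)\,dx=0\ \text{ for all }t.$$
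It suffices to prove $r=0$ near $t=0$. Let $M$ bound $|q_1|$ near that instant.

*Step 1: a basis of flows.* The following is a short-time version of the Floquet bases of [24]. Let $e_n=\sqrt{2/\pi}\sin nx$. For an operator $\mathsf R$ on $L^2(0,\pi)$, write $\mathsf R_{mn}=\langle\mathsf Re_n,e_m\rangle$, and regard $q_1$ as a multiplication operator. On the closure of $I=(-\varepsilon,\varepsilon)$, consider
$$\mathsf R_{mn}(t)=-\int_{t_{mn}}^te^{-(m^2-n^2)(t-s)}\,(q_1+q_1\mathsf R)_{mn}(s)\,ds,\tag{12}$$
where $t_{mn}=-\varepsilon$ for $m\ge n$ and $t_{mn}=\varepsilon$ for $m<n$. With this choice, the exponential never exceeds $1$.

We solve (12) among continuous Hilbert–Schmidt-valued functions, with the supremum norm. By Minkowski's inequality, the part linear in $\mathsf R$ has norm at most $2\varepsilon M$.

The off-diagonal entries of the inhomogeneous part are bounded by $M\min(2\varepsilon,|m^2-n^2|^{-1})$. These bounds are square summable, and their square sum tends to zero with $\varepsilon$. On the diagonal, $(q_1)_{nn}=-\pi^{-1}\int_0^\pi q_1\cos2nx\,dx$. By Bessel's inequality, the diagonal contributes at most $2\varepsilon M$ to the norm.

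For small $\varepsilon$, the contraction principle thus gives a solution of norm at most $1/4$. Put
$$\mathsf U(t)=\mathrm{Id}+\mathsf R(t),\qquad u_n(t)=e^{-n^2t}\,\mathsf U(t)e_n.$$
Equation (12) says that $u_n$ is a mild solution of the Dirichlet problem for $L_1$.

By density at $t=-\varepsilon$ and $L^2$ stability, we can replace $u_n$ by a member of $\mathcal U$, changing $e^{n^2t}u_n$ by at most $2^{-n-2}$ in $C(\overline I;L^2)$. We do so, and redefine $\mathsf U$ accordingly. Then $\|\mathsf U(t)-\mathrm{Id}\|\le1/2$, so $\|\mathsf U(t)^{-1}\|\le2$.

The dual basis is $z_n(t)=e^{n^2t}(\mathsf U(t)^{-1})^*e_n$. It solves the Dirichlet problem for $L_1^*$. Indeed, the backward solution with terminal value $z_n(\varepsilon)$ has constant pairing $\delta_{mn}$ with each $u_m$, so it equals $z_n$.

*Step 2: the kernel.* Let $w_n$ correspond to $u_n$ as in (5). Proposition 5.2, with $\beta=0$ and $k=n$, gives $\|e^{n^2t}w_n\|_{I/2}\le C/n$. Since $\sum n^{-2}<\infty$ and $\|\mathsf U^{-1}\|\le2$, the series
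$$\kappa(t,x,y):=\sum_{n\ge1}w_n(t,x)\,z_n(t,y)$$
converges in $L^2((I/2)\times\Omega\times\Omega)$.

Extend $w_n$ by zero in $x$. Extend $z_n$ oddly and $q_1$ evenly in $y$, with period $2\pi$. The extensions of $w_n$ and $z_n$ are $C^1$, so their equations acquire no boundary terms. Set
$$\mathcal H=\partial_t-\partial_x^2+\partial_y^2,\qquad V=q_1(t,y)-q_2(t,x).$$
Then $(\mathcal H-V)(w_nz_n)=-\mathbf 1_\Omega(x)\,r(t,x)\,u_n(t,x)z_n(t,y)$.

The operators $\sum_{n\le N}u_n(t)\otimes z_n(t)$ are uniformly bounded and converge strongly to the identity. Testing against products of functions of $t$, $x$ and $y$, we obtain
$$(\mathcal H-V)\kappa=-r(t,x)\,\delta(x-y)\qquad\text{for }x,y\in(0,\pi).\tag{13}$$
The same computation shows that $(\mathcal H-V)\kappa=0$ outside the set $\{0\le x\le\pi,\ y\equiv\pm x\bmod2\pi\}$.

*Step 3: a Carleman inequality.* We claim that $\kappa=0$ for $0<x<y<\pi$. Put $\xi=\pi-x$ and $\eta=y-\pi$. Then $\kappa=0$ for $\xi>\pi$, and $\mathcal H\kappa=V\kappa$ in
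$$\mathcal O=(I/2)\times\{|\eta|<\min(\xi,\pi)\}.$$
Fix $(t_0,\xi_0,\eta_0)\in\mathcal O$ with $\xi_0<\pi$, and let $c=(\xi_0^2-\eta_0^2)/6$. Choose $\theta\in(0,1)$ with $(1-\theta)\pi^2<2c$, and set
$$\varphi=\tfrac12\left(\xi^2-\theta\eta^2-\Theta(t-t_0)^2\right).$$
At the chosen point, $\varphi\ge3c$. If $|\eta|\ge\xi$ and $0\le\xi\le\pi$, then $\varphi<c$. Hence, for large $\Theta$, the set $\mathcal K=\{\varphi\ge c,\ 0\le\xi\le\pi\}$ is a compact subset of $\mathcal O$.

Let $\mathcal N$ be a bounded open neighborhood of $\mathcal K$ on which $\xi^2-\theta\eta^2>c$. Write $\nabla=(\partial_\xi,\partial_\eta)$. For large $\lambda$ and $f\in C_c^\infty(\mathcal N)$, we show that
$$\lambda^3\|e^{\lambda\varphi}f\|^2+\lambda\|e^{\lambda\varphi}\nabla f\|^2\le C\|e^{\lambda\varphi}\mathcal Hf\|^2.\tag{14}$$
This is an anisotropic estimate of the type studied in [25], and it can be checked directly.

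With $v=e^{\lambda\varphi}f$, we have $e^{\lambda\varphi}\mathcal Hf=Sv+Nv$, where
$$S=-\partial_\xi^2+\partial_\eta^2-\Gamma,\qquad N=\partial_t+2\lambda(\xi\partial_\xi+\theta\eta\partial_\eta)+\lambda(1+\theta),$$
and $\Gamma=\lambda^2(\xi^2-\theta^2\eta^2)+\lambda\partial_t\varphi$. Integration by parts gives
$$2\langle Sv,Nv\rangle=\int4\lambda(v_\xi^2-\theta v_\eta^2)+\left[4\lambda^3(\xi^2-\theta^3\eta^2)-\lambda\Theta\right]v^2,$$
$$\langle Sv,v\rangle=\int v_\xi^2-v_\eta^2-\Gamma v^2.$$
On $\mathcal N$, we have $\xi^2-\theta^j\eta^2>c$ for $j=2,3$. Therefore
$$2\langle Sv,Nv\rangle-2\lambda(1+\theta)\langle Sv,v\rangle\ge2\lambda(1-\theta)\|\nabla v\|^2+(4c\lambda^3-C\lambda^2)\|v\|^2.$$
The left side is at most $\|Sv+Nv\|^2+4\lambda^2\|v\|^2$, which proves (14). By mollification, (14) extends to every $f$ compactly supported in $\mathcal N$ with $f,\nabla f,\mathcal Hf\in L^2$.

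*Step 4: unique continuation for $\kappa$.* Take a smooth $\chi$ equal to $0$ on $(-\infty,c]$ and to $1$ on $[2c,\infty)$. Let $f=\chi(\varphi)\kappa\,\mathbf 1_{\{\xi>0\}}$. This $L^2$ function is supported in $\mathcal K$, and
$$\mathcal Hf=Vf+g_0+\partial_\xi g_1+\partial_\eta g_2,$$
where the $g_i$ are in $L^2$ and supported in $\mathcal K\cap\{\varphi\le2c\}$.

We do not know that $\nabla f\in L^2$, so we regularize at scale $1/\lambda$. Cutting off the fundamental solution of the planar Laplacian gives
$$\delta=\varrho_0+\partial_\xi\varrho_1+\partial_\eta\varrho_2.$$
Here $\varrho_0$ is smooth, and $\varrho_1,\varrho_2$ are the derivatives of the truncated fundamental solution. Each $\varrho_i$ is integrable, is supported in the unit disc, and satisfies $|\widehat{\varrho_i}(\zeta)|\le C/(1+|\zeta|)$.

Let $f_i$ be the convolution of $f$, in $(\xi,\eta)$, with $\lambda^2\varrho_i(\lambda\,\cdot)$. Then
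$$f=f_0+\lambda^{-1}(\partial_\xi f_1+\partial_\eta f_2).$$
These convolutions gain one derivative at the cost of a factor $C\lambda$. So (14) applies to each $f_i$ for large $\lambda$. The weight $e^{\lambda\varphi}$ changes by a bounded factor over distances $1/\lambda$. Consequently,
$$\lambda^{3/2}\|e^{\lambda\varphi}f\|\le C\sum_{i=0}^2\|e^{\lambda\varphi}\mathcal Hf_i\|\le C\|e^{\lambda\varphi}f\|+C\lambda e^{2c\lambda}.$$
Letting $\lambda\to\infty$ shows that $f=0$ where $\varphi>2c$. Thus $\kappa$ vanishes near $(t_0,\xi_0,\eta_0)$, which proves the claim of Step 3.

The reflection $(x,y)\mapsto(\pi-x,\pi-y)$ gives, in the same way, $\kappa=0$ for $0<y<x<\pi$. Hence $\kappa=0$ almost everywhere, and (13) forces $r=0$. ∎

### E. Uniqueness of the Law

Propositions 5.4 and 5.5 solve Problem 5.1. In every dimension, a matched pair satisfies $L_2=e^\psi L_1e^{-\psi}$ with $\psi=0$ on $\Sigma$. We now return to the original time origin and state the central results.

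**Theorem 5.1.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be smooth, bounded and connected. Let $b_1,b_2\in C^\infty([0,t_f]\times\overline\Omega;\mathbb R^d)$, and let $E\subset\Omega$ have positive Lebesgue measure. The following are equivalent.

- **(a)** The drift $b_2$ is a Doob transform of $b_1$.
- **(b)** There are positive functions $D$ on $E$ and $\Lambda$ on $\Sigma$ such that $K_{b_2}(x;t,y)=D(x)K_{b_1}(x;t,y)\Lambda(t,y)$ on $E\times\Sigma$.
- **(c)** There is a positive function $\Lambda$ on $\Sigma$ such that, for each $x\in E$, the function $K_{b_1}(x;\cdot)\Lambda$ is a constant multiple of $\nu_{b_2,\mu_x}$ for some initial distribution $\mu_x$. □

*Proof.* Formula (4) shows that (a) implies (b). Taking $\mu_x=\delta_x$ shows that (b) implies (c).

Assume (c). The function $\Lambda$ is smooth, being a ratio of smooth positive functions. Extend $\log\Lambda$ to a smooth function $\chi$ on $(0,t_f)\times\overline\Omega$.

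The functions $e^\chi p_{b_1}(x;\cdot)$, $x\in E$, are flows of $e^\chi L_{b_1}e^{-\chi}$. Their span is dense at every time, by Proposition 4.1. By (c), each has the same normal derivative as a multiple of $\int p_{b_2}(x';\cdot)\,\mu_x(dx')$, which is a flow of $L_{b_2}$. So the pair $(e^\chi L_{b_1}e^{-\chi},L_{b_2})$ is matched.

Propositions 5.4 and 5.5 now give $L_{b_2}=e^\psi L_{b_1}e^{-\psi}$ for some $\psi$ smooth on $(0,t_f)\times\overline\Omega$. Thus (3) holds with $h=e^\psi$. In particular,
$$\nabla\psi=\tfrac12(b_2-b_1),\qquad\partial_t\psi=-\Delta\psi-|\nabla\psi|^2-b_1\cdot\nabla\psi.$$
Both right sides extend smoothly to $t=0$ and $t=t_f$, and hence so does $\psi$. This proves (a). ∎

**Theorem 5.2.** Let $\Omega,b_1,b_2,E$ be as in Theorem 5.1. If $K_{b_1}=K_{b_2}$ on $E\times\Sigma$, then $b_1=b_2$ on $[0,t_f]\times\overline\Omega$. In particular, if $\mu$ is not singular with respect to Lebesgue measure, then $\pi_{b_1,\mu}=\pi_{b_2,\mu}$ implies $b_1=b_2$. □

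*Proof.* Theorem 5.1 provides $h$ satisfying (3). By (4) and the positivity of the kernels, $h(t,y)=h(0,x)$ for all $(t,y)\in\Sigma$ and $x\in E$. Normalize this common value to $1$.

Then $h-1$ solves the backward Dirichlet problem and vanishes on $\{0\}\times E$. As in Proposition 4.1, facts (F2) and (F1) give $h\equiv1$. Hence $b_1=b_2$.

If the couplings agree, then by continuity $K_{b_1}(x;\cdot)=K_{b_2}(x;\cdot)$ for $\mu$-almost every $x$. Since $\mu$ is not singular, these points form a set of positive Lebesgue measure. ∎

**Remark 5.1.** Condition (c) does not require knowing which initial distribution produced which arrival marginal. The unlabelled collection of all arrival marginals already determines the drift up to a Doob transform. □

## VI. Control and Estimation from Couplings

Theorem 5.1 gives a test of optimality that uses only departures and arrivals. Write $P^b$ for the law of the stopped process with drift $b$ and a fixed initial distribution $\mu$. Put $\bar T=T\wedge t_f$.

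**Corollary 6.1.** Suppose the drifts $b_1,b_2$ satisfy (b) in Theorem 5.1. Then $P^{b_2}$ is the unique minimizer of the relative entropy $\mathbb D(P\,\|\,P^{b_1})$ among laws $P$ under which $X_0$ and $(\bar T,X_{\bar T})$ have the same respective distributions as under $P^{b_2}$. □

*Proof.* By (a), Itô's formula and Girsanov's theorem,
$$\frac{dP^{b_2}}{dP^{b_1}}=\frac{h(\bar T,X_{\bar T})}{h(0,X_0)}.$$
The logarithm of this ratio is bounded and has the same expectation under every admissible $P$. Thus $\mathbb D(P\|P^{b_1})=\mathbb D(P\|P^{b_2})+\mathbb D(P^{b_2}\|P^{b_1})$. ∎

The constraints in this corollary include the distribution of the survivors at $t_f$. The test (b) does not use that distribution.

For estimation, the record of a walker is $(X_0,T,X_T)$ if $T<t_f$. Otherwise it consists of $X_0$ and a mark that the walker has not arrived. Let $\bar\pi_b$ be the law of the record.

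**Corollary 6.2.** Let $\mu$ be nonsingular, and let $\mathscr B$ be a set of drifts that is compact in the uniform norm. Suppose $N$ independent records are generated by $b\in\mathscr B$. Choose $\hat b_N\in\mathscr B$ so that $\bar\pi_{\hat b_N}$ is closest to their empirical law in the bounded-Lipschitz metric. Then, almost surely, $\hat b_N\to b$ uniformly on $[0,t_f]\times\overline\Omega$. □

*Proof.* Girsanov's theorem gives $\mathbb D(P^b\|P^{b'})\le t_f\|b-b'\|_\infty^2/4$. By Pinsker's inequality, $b\mapsto\bar\pi_b$ is continuous. It is injective by Theorem 5.2, so its restriction to the compact set $\mathscr B$ has a continuous inverse.

The empirical law converges to $\bar\pi_b$ almost surely. By the triangle inequality, so does $\bar\pi_{\hat b_N}$. ∎

## VII. Examples

### A. De Moivre's Gambler

Theorem 5.2 answers the auditor of Section II. If the distribution of initial wealth is nonsingular, the law of the ledger determines every smooth bias.

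Both kinds of exit time are needed. A house can cheat without changing the law of ruin times for any initial wealth. The construction is a binary Darboux transformation [26].

**Proposition 7.1.** On $\Omega=(0,\pi)$, there is a drift $b\not\equiv0$ such that $K_b(x;t,0)=K_0(x;t,0)$ for all $x\in\Omega$ and $t\in(0,t_f)$. □

*Proof.* If $u_t=u_{xx}$ and $z_t=-z_{xx}$, then the form $zu\,dx+(zu_x-z_xu)\,dt$ is closed. Let $J[z,u]$ be its primitive that vanishes at $(0,0)$.

Take $\zeta=e^t\sin x$. Let $\phi$ solve the heat equation with $\phi(0,\cdot)=0$, $\phi(t,\pi)=0$ and $\phi(t,0)=g(t)$, where $g\in C_c^\infty(0,t_f)$ is nonzero. Define
$$\sigma=1+J[\zeta,\phi],\qquad h=1-\frac\zeta\sigma J[1,\phi],\qquad V=2(\log\sigma)_{xx}.$$
For small $g$, both $\sigma$ and $h$ are positive. Moreover, $h=1$ at $t=0$, at $x=0$ and at $x=\pi$. Set $b=2h_x/h$. Since $\phi\not\equiv0$, we have $h\not\equiv1$, and so $b\not\equiv0$.

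Let $u$ solve the Dirichlet heat equation with initial value in $C_c^\infty(0,\pi)$. Put $\tilde u=u-(\phi/\sigma)J[\zeta,u]$. Differentiation gives
$$(\partial_t-\partial_x^2)\frac\phi\sigma=V\frac\phi\sigma,\qquad(\partial_t+\partial_x^2)\frac\zeta\sigma=-V\frac\zeta\sigma,\qquad V=2\Big(\frac{\zeta\phi}\sigma\Big)_x.$$
We also have $(\partial_t-\partial_x^2)J[\zeta,u]=-2\zeta_xu$ and $(\partial_t+\partial_x^2)J[1,\phi]=2\phi_x$. The product rule then yields
$$\tilde u_t-\tilde u_{xx}=V\tilde u,\qquad h_t+h_{xx}=-Vh.$$
Therefore $\rho=h\tilde u$ satisfies $\rho_t=(h\tilde u_x-h_x\tilde u)_x=(\rho_x-b\rho)_x$.

At $t=0$ we have $\rho=u$, and at $x=\pi$ we have $\rho=0$. At $x=0$, both $J[\zeta,u]$ and its $x$-derivative vanish, so $\rho=0$ and $\rho_x=u_x$. The two games thus have the same flux at $0$ for every such initial value. ∎

### B. What Other Data Can Hide

Three further examples show the roles of the coupling, the stopping time and the continuous state space.

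First, marginals do not suffice when $d\ge2$. Let $\rho$ be the density of survivors under $b$ and $\mu$. Let $c$ be a nonzero smooth field, divergence-free in $x$ and compactly supported in $(0,t_f)\times\Omega$. The drift $b+c/\rho$ produces the same $\rho$, and hence the same arrival marginal. For nonsingular $\mu$, Theorem 5.2 shows that the coupling detects this circulation.

Second, the analogous statement fails for couplings at two fixed times. On $\mathbb R^d$, any drift $b(t)$ with $\int_0^{t_f}b\,dt=0$ gives the same law of $(X_0,X_{t_f})$ as the zero drift.

Third, it fails on general graphs. In the notation of [4], let $A_\tau$ hold the transitions among transient vertices and $B_\tau$ the absorption probabilities. Suppose each $B_\tau$ has identical rows. The arrival probabilities $A_1\cdots A_{\tau-1}B_\tau$ then depend only on the matrices $B_1,\dots,B_\tau$, and say nothing about the routing among transient vertices.

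## VIII. Concluding Remarks

For smooth drifts with known constant isotropic noise on smooth bounded connected domains, the coupling of a nonsingular initial distribution with first arrivals on the whole boundary determines the entire law. Within this class, the diagonal scalings of Schrödinger's method correspond exactly to Doob transforms.

Our results are qualitative. The waves in Section V are exponentially attenuated, so we expect only weak stability, and we have not proved a rate. It also remains to determine which parts of the boundary suffice when $d\ge2$, and to treat unknown or degenerate noise. The degenerate case includes the landing problem raised in [4], when position and velocity form the state.
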